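\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Xs}{\mathcal{X}^\star}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Good}{\mathcal{E}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Short Proof of the Integral Regret Bound\\ for Stochastic Lipschitz Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stochastic Lipschitz bandits on a set $\X\subset[0,1]^d$, with suboptimality gap $\Delta$. \citet{pp} bound the regret of their algorithm PACO by $\log T$ times a truncated integral of $\Delta^{-(d+1)}$, using gap-dependent pull counts and packing numbers of level sets. We give a direct proof, for the same algorithm and under the same assumptions. It charges each arm to a ball around it and sums one geometric series under the integral sign. We also recover their bound on the number of phases, with an explicit constant. Their integral omits the set $\Xs$ of maximizers and ours includes it, so the two bounds coincide whenever $\Xs$ has zero volume. When $\Xs$ has positive volume, we show that the statement as printed can fail: on an explicit instance the regret is $\Omega(T^{5/8})$, while the claimed bound is $O(T^{7/12}\log T)$.
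\end{abstract}

\section{Introduction}

In a Lipschitz bandit problem, a learner collects noisy rewards from an unknown Lipschitz function $f$ on $\X\subset[0,1]^d$. The cost of learning depends on how much of $\X$ is close to optimal. Classical guarantees summarize this by one exponent, the zooming or near-optimality dimension \citep{ksu,bmss}.

\citet[Theorem~1]{pp} propose a finer description in terms of the gap $\Delta=\max f-f$. For their algorithm PACO (Phased Adaptive Covering Optimization), they state that the regret after $T$ steps satisfies
\begin{equation}\label{eq:printed}
R_T\le C_R\log(T)\int_{\X\setminus\Xs}\frac{dx}{\max(\Delta(x),2^{-k_T})^{d+1}},
\qquad
c\,2^{2(k_T-2)}\M\bigl(\X_{2^{-k_T}},2^{-(k_T-2)}/L\bigr)\le T.
\end{equation}
Here $k_T$ is the last phase, $L$ is the Lipschitz constant, $\X_r=\{\Delta\le r\}$, $\Xs=\X_0$, and $\M$ is the covering number. Their proof rests on eight lemmas. It bounds the pulls of each arm in terms of its gap, sorts the arms of each phase into annuli $\X_r\setminus\X_{r/2}$, and rearranges a double sum of packing numbers. It then compares that sum with the integral, treating the innermost region separately. We show that these steps can be avoided.

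\subsection{Contributions}

We prove the integral bound from one concentration inequality, one induction on the active region, and one volume count (Theorem~\ref{thm:main}). The proof uses no annuli, no packing numbers and no gap-dependent pull counts, and it relies on no result of \citet{pp}.

The statement \eqref{eq:printed} needs one correction: in general, $\Xs$ cannot be removed from the domain of integration. We prove the bound with the integral over $\X$ for every instance. We prove it with the printed domain $\X\setminus\Xs$ whenever $\vol(\Xs)=0$, and in two further cases (Corollary~\ref{cor:printed}). We do not prove the printed form for all instances, because it is false, even if its constants may depend on the instance (Proposition~\ref{prop:counter}).

\subsection{Related work}

The algorithm and the form of the bound are due to \citet{pp}, whose proof is the only one we know. Integrals of the inverse gap appeared earlier in noiseless optimization, in \citet{hjl} for $d=1$ and in \citet{bcg} for all $d$. The latter convert separated points into volume, one annulus at a time. We borrow that conversion and apply it to all the arms of a phase at once. \citet{ol} also compare volumes of cubes around queried points, to obtain worst-case regret bounds.

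The probabilistic part follows the usual analysis of successive elimination \citep{emm}. That maximizers stay active and that active points have small gaps is shown by \citet{fhw} for their algorithm BLiN, and by \citet{pp} for PACO. Using a single pull count and a single gap bound for a whole phase is also how \citet{fhw} proceed. We concentrate differences of empirical means, as in the analysis of explore-then-commit \citep[Chapter~6]{ls}. This keeps a whole near-optimal set active, which is what the bound on $k_T$ requires.

\subsection{Setting and preliminaries}

The action set $\X\subset[0,1]^d$ is Borel, the function $f:\X\to\mathbb{R}$ attains its maximum, and $T\ge2$. At time $t$ the learner pulls an arm $x_t\in\X$ and sees $f(x_t)+\eta_t$. Conditionally on the past and on $x_t$, the noise satisfies $\mathbb{E}[e^{\lambda\eta_t}]\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb{R}$. The expected regret is $R_T=\mathbb{E}\sum_{t=1}^T\Delta(x_t)$.

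\begin{assumption}\label{as:lip}
The function $f$ is $L$-Lipschitz for $\|\cdot\|_\infty$, where $L>0$ is known.
\end{assumption}

In particular $0\le\Delta\le L$. We write $r_k=2^{-k}$. The closed $\ell_\infty$ ball $B(x,r)$ has volume $(2r)^d$, and $\M(\mathcal{Y},r)$ is the least number of such balls that cover $\mathcal{Y}$.

\section{Algorithm and Instance-Dependent Bounds}

\subsection{Discretization oracle}

PACO obtains its arms from an oracle $\mathbf{O}$.

\begin{assumption}\label{as:oracle}
The set $\mathbf{O}(\mathcal{Y},r)$ is contained in $\mathcal{Y}$, and the balls of radius $r$ around its points cover $\mathcal{Y}$. Its points are at mutual distance at least $c_{\rm sep}r$, and there are at most $C_{\rm net}\M(\mathcal{Y},r)$ of them, for fixed constants $c_{\rm sep},C_{\rm net}>0$.
\end{assumption}

The standard example is a \emph{greedy} oracle, which keeps adding points of $\mathcal{Y}$ at distance more than $r$ from those already chosen. It has $c_{\rm sep}=1$ and $C_{\rm net}=2^d$. Our bounds do not involve $C_{\rm net}$.

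\subsection{Algorithm}

We recall Algorithms~1 and~2 of \citet{pp}, with their confidence parameter $\delta=T^{-3}$ substituted. Start from $\A_1=\X$. Phase $k=1,2,\dots$ has three steps.
\begin{enumerate}
\item Let $S_k=\mathbf{O}(\A_k,r_k/L)$, declare all its arms alive, and put
\[
\Lambda_{k,\ell}=\log\bigl((\pi^2/6)^2k^2\ell^2|S_k|T^3\bigr),\qquad u_{k,\ell}=\sqrt{2\Lambda_{k,\ell}/\ell}.
\]
\item For $\ell=1,2,\dots$, as long as $u_{k,\ell}>r_k/4$, play \emph{round} $\ell$. Pull every alive arm $a$ once, and let $\widehat\mu(a)$ be the mean of its $\ell$ rewards in this phase. Then eliminate every $a$ such that $\widehat\mu(b)-\widehat\mu(a)>r_k+2u_{k,\ell}$ for some arm $b$ pulled in this round.
\item Let $\A_{k+1}$ be the set of points of $\X$ within distance $r_k/L$ of a surviving arm.
\end{enumerate}
The run stops at the $T$-th pull, and $k_T$ is the phase containing that pull. The next lemma places the active region between two level sets.

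\begin{lemma}\label{lem:sandwich}
Under Assumptions~\ref{as:lip} and~\ref{as:oracle}, there is an event $\Good$ of probability at least $1-T^{-2}$ on which
\[
\X_{r_k/4}\subseteq\A_k\subseteq\X_{10r_k}\qquad\text{for all }2\le k\le k_T.
\]
\end{lemma}

\begin{proof}[Proof insight]
On $\Good$, an arm with gap at most $9r_k/8$ survives phase $k$, and an arm with gap above $4r_k$ does not. Passing between an arm and a point that it covers changes the gap by at most $r_k$. See Appendix~\ref{app:elim} for the full proof.
\end{proof}

\subsection{Integral bounds}

We use the volume condition from the main text of \citet{pp}. The variant in their appendix implies it, with $\gamma$ replaced by $\gamma/8^d$.

\begin{assumption}\label{as:vol}
There are an integer $k_0\ge0$ and $\gamma\in(0,1]$ such that $\vol(B(x,r_k/L)\cap\X)\ge\gamma(2r_k/L)^d$ whenever $k\ge k_0$ and $x\in\X_{r_k}$.
\end{assumption}

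For a Borel set $D\subseteq\X$, define the nondecreasing sequence
\[
I_D(k)=\int_D\frac{dx}{\max(\Delta(x),2^{-k})^{d+1}}.
\]

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:lip}--\ref{as:vol}, there is a constant $C=C(d,L,\gamma,k_0,c_{\rm sep})$ such that, with probability at least $1-T^{-2}$, PACO satisfies
\begin{gather}
\sum_{t=1}^T\Delta(x_t)\le C\log(T)\,I_\X(k_T),\label{eq:path}\\
2^{2(k_T-2)}\,\M\bigl(\X_{2^{-k_T}},2^{-(k_T-2)}/L\bigr)\le T\quad\text{if }k_T\ge2.\label{eq:budget}
\end{gather}
Let $\bar k_T$ be the largest integer $k\ge2$ that satisfies the inequality in \eqref{eq:budget} in place of $k_T$, or $1$ if there is none. Then
\begin{equation}\label{eq:mean}
R_T\le C\log(T)\,\mathbb{E}\bigl[I_\X(\min(k_T,\bar k_T))\bigr].
\end{equation}
\end{theorem}

\begin{proof}[Proof insight]
In phase $k$ each arm has gap $O(r_k)$ and is pulled $O(r_k^{-2}\log T)$ times. There are $O(r_k^{-d}\vol(\X_{O(r_k)}))$ arms. The regret is therefore at most of order
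\[
\log(T)\int_\X\ \sum_{k\le k_T}r_k^{-(d+1)}\mathbf{1}\{\Delta(x)\le O(r_k)\}\,dx.
\]
For fixed $x$ the sum is geometric, and it is bounded by a constant times the integrand of $I_\X(k_T)$. See Appendix~\ref{app:regret} for the full proof.
\end{proof}

\begin{remark}
In \eqref{eq:printed}, $k_T$ is random while $R_T$ is a number. The bound can be read along a run, with an expectation on the right, or with the deterministic cutoff $\bar k_T$. Theorem~\ref{thm:main} covers all three readings. The restriction $k_T\ge2$ also appears in \citet[Lemma~1]{pp}. For $k_T=1$, the second inequality in \eqref{eq:printed} holds trivially with $c=\lceil L\rceil^{-d}$.
\end{remark}

\subsection{Removing the maximizers from the integral}

\begin{corollary}\label{cor:printed}
Theorem~\ref{thm:main} holds with $I_{\X\setminus\Xs}$ in place of $I_\X$, which is the statement \eqref{eq:printed}, in each of the following cases:
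\begin{enumerate}
\item[(i)] $\vol(\Xs)=0$, as happens whenever $\Xs$ has covering dimension $d^\star<d$;
\item[(ii)] $\X_{r_{k_0}}\ne\Xs$, and $\vol(B(x,r_k/L)\cap(\X\setminus\Xs))\ge\gamma(2r_k/L)^d$ for all $k\ge k_0$ and $x\in\X_{r_k}\setminus\Xs$;
\item[(iii)] $d=1$ and $\X=[0,1]$.
\end{enumerate}
\end{corollary}

Some condition of this kind is needed. The argument of \citet[Appendix~B.2]{pp} asserts that balls of radius $2^{-(k_T+3)}/L$ centered in $\X_{2^{-k_T}}\setminus\Xs$ avoid $\Xs$. This fails for centers close to $\Xs$, and the conclusion can fail as well.

\begin{proposition}\label{prop:counter}
There are a $1$-Lipschitz function $f$ on $\X=[0,1]^2$ and a greedy oracle, both independent of $T$, for which PACO with $L=1$ has $R_T=\Omega(T^{5/8})$. Yet, for each fixed $c>0$, we have $I_{\X\setminus\Xs}(k)=O(T^{7/12})$ uniformly over all $k$ that satisfy the second inequality in \eqref{eq:printed} in place of $k_T$.
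\end{proposition}

\begin{proof}[Proof insight]
Take a constant function and make a small dip at every dyadic grid point. If the oracle returns grid points, each pull costs at least the depth of a dip. The integral sees only the area of a shallow dip, which is quadratic in its depth. Both results of this subsection are proved in Appendix~\ref{app:max}.
\end{proof}

\section{Conclusion}

The integral bound for PACO follows from three facts about phase $k$: its arms are separated, their gaps are $O(r_k)$, and each is pulled $O(r_k^{-2}\log T)$ times. The same volume count applies to any phased algorithm with these properties. When the maximizers have positive volume, they cannot be left out of the integral without a further condition on the instance or on the oracle.

\appendix

\section*{Appendix Overview}

Appendices~\ref{app:elim} and~\ref{app:regret} together form the complete proof of Theorem~\ref{thm:main}. Appendix~\ref{app:max} concerns only the removal of $\Xs$ from the integral.

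\section{Concentration and elimination analysis}\label{app:elim}

Every phase begins at least one round, since $u_{k,1}>1$. The stopping rule has two deterministic consequences.
\begin{enumerate}
\item[(P1)] \emph{Each arm is pulled at most $321\,r_k^{-2}\log T$ times in phase $k$.} If round $\ell$ is completed, then $k,\ell,|S_k|\le T$, so $\Lambda_{k,\ell}\le\log(3T^8)\le10\log T$. The condition $u_{k,\ell}>r_k/4$ then gives $\ell<320\,r_k^{-2}\log T$. At most one round is left incomplete.
\item[(P2)] \emph{The last round $\ell$ of a phase $k<k_T$ has $u_{k,\ell}\le r_k/2$.} Indeed $\Lambda_{k,\ell}$ increases with $\ell$, so $u_{k,\ell}^2\le2u_{k,\ell+1}^2\le r_k^2/8$.
\end{enumerate}

Let $\Good$ be the event that, in every completed round $\ell$ of every phase $k$, all arms $a,b$ pulled in that round satisfy
\begin{equation}\label{eq:good}
\widehat\mu(b)-\widehat\mu(a)\le f(b)-f(a)+\tfrac32u_{k,\ell}.
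\end{equation}

\begin{lemma}\label{lem:conc}
$\mathbb{P}(\Good)\ge1-T^{-2}$.
\end{lemma}

\begin{proof}
Condition on the history up to the choice of $S_k$. We may assume $|S_k|\le T$, since otherwise no round of phase $k$ is completed. Fix $\ell$ and distinct $a,b\in S_k$. Let $\sigma_t$ equal $1$ at the first $\ell$ pulls of $b$ in phase $k$, $-1$ at those of $a$, and $0$ otherwise. These signs are predictable and $\sum_t\sigma_t^2\le2\ell$, so $W=\sum_t\sigma_t\eta_t$ satisfies $\mathbb{E}[e^{\lambda W}]\le e^{\lambda^2\ell}$.

A violation of \eqref{eq:good} forces $W>\frac32\ell u_{k,\ell}$. By Chernoff's bound, this has probability at most
\[
\exp\bigl(-\tfrac9{16}\ell u_{k,\ell}^2\bigr)\le e^{-\Lambda_{k,\ell}}=\frac{(6/\pi^2)^2}{k^2\ell^2|S_k|T^3}.
\]
Sum over the at most $T|S_k|$ ordered pairs, and then over $\ell$ and $k$.
\end{proof}

On $\Good$, compare the elimination rule with \eqref{eq:good}, applied to $(a,b)$ and to $(b,a)$. For arms $a,b$ pulled in a completed round $\ell$ of phase $k$, we obtain
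\begin{align}
a\text{ is eliminated in this round}&\implies\Delta(a)>r_k+\tfrac12u_{k,\ell},\label{eq:out}\\
a\text{ is kept in this round}&\implies\Delta(a)\le\Delta(b)+r_k+\tfrac72u_{k,\ell}.\label{eq:in}
\end{align}

\begin{proof}[Proof of Lemma~\ref{lem:sandwich}]
Work on $\Good$. Let $k<k_T$ and suppose that $\X_{r_k/4}\subseteq\A_k$, which is true for $k=1$. We prove both inclusions for $k+1$.

Let $x\in\X_{r_{k+1}/4}=\X_{r_k/8}$. Then $x\in\A_k$, so some $b\in S_k$ lies within $r_k/L$ of $x$, and $\Delta(b)\le\Delta(x)+r_k\le9r_k/8$. Every round has $u_{k,\ell}>r_k/4$, so $b$ survives by \eqref{eq:out}. Hence $x\in\A_{k+1}$.

Taking $x\in\Xs$ gives a survivor $b$ with $\Delta(b)\le r_k$. By \eqref{eq:in} in the last round and (P2), every survivor has gap at most $2r_k+\frac74r_k\le4r_k$. Hence $\Delta\le5r_k=10r_{k+1}$ on $\A_{k+1}$.
\end{proof}

\section{Regret derivation}\label{app:regret}

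\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $K=k_T$ and $D=\X$ (Appendix~\ref{app:max} reuses the proof with another $D$). Put
\[
\kappa=\max(16,\,2^{k_0+3}L),\qquad B_k(a)=B(a,\kappa r_k/L)\cap D.
\]

\emph{Charging an arm to a ball.} Let $k\ge1$, and let $a\in\X_{10r_k}$ if $k\ge2$, or $a\in\X$ if $k=1$. In both cases $\Delta(a)\le\kappa r_k$. We claim that $\vol(B_k(a))\ge\gamma(2r_{k+k_0}/L)^d$. If $k\ge k_0+4$, this follows from Assumption~\ref{as:vol} at the point $a$ and the scale $r_{k-4}=16r_k$. Otherwise $\kappa r_k/L\ge1$, so $B_k(a)=D$, and it follows from Assumption~\ref{as:vol} at a maximizer and the scale $r_{k_0}$. Thus, with $C_1=\kappa(2^{k_0-1}L)^d/\gamma$,
\begin{equation}\label{eq:charge}
\Delta(a)\le C_1r_k^{1-d}\vol(B_k(a)).
\end{equation}

\emph{Summing the charges.} On $\Good$, Lemma~\ref{lem:sandwich} shows that the previous paragraph applies to every $a\in S_k$ with $k\le K$. The sets $B_k(a)$, $a\in S_k$, lie in $\X_{2\kappa r_k}$ by the Lipschitz property. No point belongs to more than $m=(1+2\kappa/c_{\rm sep})^d$ of them. Indeed, the corresponding arms are centers of disjoint open cubes of side $c_{\rm sep}r_k/L$ inside one cube of side $(2\kappa+c_{\rm sep})r_k/L$. By (P1) and \eqref{eq:charge},
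\begin{align*}
\sum_{t=1}^T\Delta(x_t)
&\le321\log(T)\sum_{k=1}^Kr_k^{-2}\sum_{a\in S_k}\Delta(a)\\
&\le321\,C_1m\log(T)\int_D\ \sum_{k=1}^Kr_k^{-(d+1)}\mathbf{1}\{\Delta(x)\le2\kappa r_k\}\,dx.
\end{align*}
Every nonzero term of the inner sum has $r_k\ge\max(\Delta(x),r_K)/(2\kappa)$. The sum is at most twice its largest term, hence at most $2(2\kappa)^{d+1}\max(\Delta(x),r_K)^{-(d+1)}$. This proves \eqref{eq:path}.

\emph{The number of phases.} Stay on $\Good$. If $K=2$, then $T\ge|S_1|\ge\M(\X,r_1/L)$, which implies \eqref{eq:budget}. If $K\ge3$, take $k=K-2$, so that $\X_{r_K}=\X_{r_k/4}\subseteq\A_k$. The arms of $S_k$ with gap at most $5r_k/4$ then cover $\X_{r_K}$ at radius $r_k/L$, so there are at least $\M(\X_{r_K},r_k/L)$ of them. Each reaches a round with $u_{k,\ell}\le r_k/2$, by \eqref{eq:out} if it is eliminated and by (P2) if it survives. Each is therefore pulled at least $\ell=2\Lambda_{k,\ell}/u_{k,\ell}^2\ge2^{2k}$ times. This proves \eqref{eq:budget}.

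\emph{The expectation.} On $\Good$ we have $K\le\bar k_T$, so \eqref{eq:path} bounds the contribution of $\Good$ to $R_T$ as required. By Lemma~\ref{lem:conc}, the complement contributes at most $T^{-1}\sup\Delta\le\log(T)\sup\Delta$. By \eqref{eq:charge} with $k=1$,
\[
\sup\Delta\le2^{d-1}C_1\vol(D)\le2^{d-1}C_1\max(L,1)^{d+1}I_D(1).
\]
Since $I_D$ is nondecreasing, \eqref{eq:mean} follows after enlarging $C$.
\end{proof}

\section{Accompanying results}\label{app:max}

\begin{proof}[Proof of Corollary~\ref{cor:printed}]
Appendix~\ref{app:regret} uses the choice of $D$ only to establish \eqref{eq:charge}. It is therefore enough to check \eqref{eq:charge} for $D=\X\setminus\Xs$, and we may assume $\Delta(a)>0$.

In case (i), no volume changes. In case (ii), the same argument applies, with a point of $\X_{r_{k_0}}\setminus\Xs$ in place of the maximizer. In case (iii), consider the open interval of radius $\Delta(a)/L\le\min(1,\kappa r_k/L)$ around $a$. It avoids $\Xs$ and meets $[0,1]$ in length at least $\Delta(a)/L$, so \eqref{eq:charge} holds with $C_1=L$.
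\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
\emph{The instance.} Let $G_j=\X\cap r_j\mathbb{Z}^2$ and $\varepsilon_j=r_j^{3/2}/4$. With distances in $\ell_\infty$, set
\[
f(x)=-\sup_{j\ge1}\bigl(\varepsilon_j-\dist(x,G_j)\bigr)_+.
\]
This function is $1$-Lipschitz, and Assumption~\ref{as:vol} holds on the square with $k_0=0$ and $\gamma=1/4$. For $0\le\rho\le r_j/2$,
\begin{equation}\label{eq:area}
\vol\{x\in\X:\dist(x,G_j)<\rho\}=(2\rho/r_j)^2.
\end{equation}
Hence $\vol\{f<0\}\le\sum_{j\ge1}r_j/4=1/4$. It follows that $\Delta=-f$ and $\vol(\Xs)\ge3/4$. Comparing areas gives $\M(\X_{r_k},r_{k-2})\ge\frac3{16}2^{2(k-2)}$. So every $k$ that satisfies the second inequality in \eqref{eq:printed} has
\begin{equation}\label{eq:scale}
r_k\ge c'T^{-1/4},
\end{equation}
where $c'>0$ depends only on $c$.

\emph{The integral.} If $0<\Delta(x)\le s$, then $\varepsilon_j-s\le\dist(x,G_j)<\varepsilon_j$ for some $j\ge1$. By \eqref{eq:area},
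\[
\vol\{0<\Delta\le s\}\le\sum_{j\ge1}\min\bigl(r_j/4,\ 2s\,r_j^{-1/2}\bigr)\le8s^{2/3},
\]
where the last step splits the sum at $r_j=s^{2/3}$ into two geometric series. Therefore
\[
I_{\X\setminus\Xs}(k)\le\sum_{i\ge0}\frac{8(2^{i+1}r_k)^{2/3}}{(2^ir_k)^3}=O(r_k^{-7/3}),
\]
which is $O(T^{7/12})$ under \eqref{eq:scale}.

\emph{The regret.} Use a greedy oracle that, on input $(\mathcal{Y},r_k)$, first selects all points of $\mathcal{Y}\cap G_{k-1}$. This is allowed because they are at least $2r_k$ apart. We check by induction that $\A_k$ is a union of closed squares of the grid $G_{k-1}$. This holds for $k=1$. If it holds for $k$, the corners of these squares cover $\A_k$ at radius $r_k$, so the oracle stops with $S_k=\A_k\cap G_{k-1}$. Then $\A_{k+1}$ is a union of closed squares of $G_k$.

The grids are nested, so every arm pulled lies in $G_{k_T}$ and has gap at least $\varepsilon_{k_T}$. On $\Good$, either $k_T=1$ or \eqref{eq:budget} holds, and in both cases $r_{k_T}=\Omega(T^{-1/4})$. Since $\mathbb{P}(\Good)\ge3/4$,
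\[
R_T\ge T\,\mathbb{E}[\varepsilon_{k_T}]=\Omega(T\cdot T^{-3/8})=\Omega(T^{5/8}).
\]
This holds for any admissible noise. With zero noise, $k_T$ is deterministic and $\Good$ always occurs, so the failure of \eqref{eq:printed} does not depend on how $k_T$ is interpreted.
\end{proof}

\end{document}
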